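# Envelope Logistic Regression with Proportionally Many Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook and Zhang (2015) extended envelope estimation to logistic regression and found its asymptotic distribution for a fixed number $p$ of normal predictors. We study their likelihood-based estimator for normal predictors when $p/n\to\kappa\in(0,1)$, the sample spectrum converges and the working dimension is fixed. We construct a deterministic variational problem that always bounds the limiting optimal likelihood. If one of its solutions satisfies an explicit stability inequality, the bound is exact and the solutions describe the limiting bias and squared error. We prove exactness in two regimes. The first is a correctly specified envelope model with $\kappa$ below a constant that does not depend on the predictor covariance. The second is the one-dimensional spiked model with any $\kappa<1$ and sufficiently large signal and spike. There the ordinary maximum likelihood estimator does not exist, while the envelope estimator exists once the spike is large enough relative to the signal. The main tool is an escape theorem for a random rotation of two arbitrary compact subsets of the sphere.

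**Key Words:** Envelopes; Gaussian comparison; Nonconvex likelihood; Random rotations; Separation.

## 1 Introduction

Envelope methods reduce estimation error by removing variation that is unrelated to the parameter of interest. The need for such a reduction is acute in the logistic regression

$$
\Pr(Y_i=1\mid \mathbf X_i)=\{1+\exp(-\alpha_0-\boldsymbol\beta_0^T\mathbf X_i)\}^{-1},\qquad \mathbf X_i\sim N_p(0,\boldsymbol\Sigma),\quad i=1,\dots,n, \tag{1.1}
$$

with independent observations and $p$ a sizable fraction of $n$. The ordinary maximum likelihood estimator is then biased and more variable than Fisher information suggests, if it exists at all (Sur and Candès 2019; Candès and Sur 2020). Cook and Zhang (2015) named high-dimensional envelope estimation as a direction for future work. This article develops a proportional asymptotic theory for their logistic estimator.

### 1.1 The envelope estimator

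Let $\mathbf S$ be the sample covariance matrix of the predictors, with divisor $n$, and let $\ell(y,z)=\log(1+e^z)-yz$. For a working dimension $u\ge1$, the estimator of Cook and Zhang (2015, equation 3.4) minimizes

$$
D_n(\alpha,\boldsymbol\beta,\boldsymbol\Gamma)=\frac2n\sum_{i=1}^n\ell(Y_i,\alpha+\boldsymbol\beta^T\mathbf X_i)+K_n(\boldsymbol\Gamma),\qquad
K_n(\boldsymbol\Gamma)=\log|\boldsymbol\Gamma^T\mathbf S\boldsymbol\Gamma|+\log|\boldsymbol\Gamma^T\mathbf S^{-1}\boldsymbol\Gamma|, \tag{1.2}
$$

over $\alpha$, semi-orthogonal $\boldsymbol\Gamma\in\mathbb R^{p\times u}$ and $\boldsymbol\beta\in\mathrm{span}(\boldsymbol\Gamma)$. We write $\widehat{\boldsymbol\beta}_{\rm env}$ for a global minimizer, when there is one.

The envelope $\mathcal E_{\boldsymbol\Sigma}(\boldsymbol\beta_0)$ is the smallest reducing subspace of $\boldsymbol\Sigma$ containing $\boldsymbol\beta_0$. Let $u_0$ be its dimension. For fixed $p$ and $u=u_0$, their Proposition 4 gives the asymptotic variance of $\widehat{\boldsymbol\beta}_{\rm env}$ and shows that it is at most that of the ordinary estimator.

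### 1.2 What changes when $p$ is comparable to $n$

When $p/n\to\kappa$, the true envelope no longer nearly reduces $\mathbf S$: its penalty $K_n$ tends to $-u_0\log(1-\kappa)$. The data may also be separable. A subspace containing a separating direction then drives the first term of (1.2) to zero at a finite cost in $K_n$. Both the existence and the location of the estimator depend on a global comparison over the Grassmannian.

The usual Gaussian min-max analysis does not apply directly, because $K_n$ is nonconvex and depends on the design. We remove the dependence by conditioning on $\mathbf S$, which turns the design into a uniformly distributed orthonormal frame. We handle the nonconvexity by proving a comparison theorem for such frames that requires no convexity.

### 1.3 Overview of related results

Zhang and Mai (2018) and Eck (2020) studied dimension selection and averaging for general envelope estimators with $p$ fixed. Kwon and Zou (2023) and Jacobson and Kwon (2025) obtained proportional limits of prediction risk for envelope methods in linear regression; the latter treat the predictor covariance as known. We know of no proportional limit for (1.2).

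For logistic regression without envelopes, Candès and Sur (2020) located the existence threshold and Sur and Candès (2019) found the bias and variance. Salehi, Abbasi and Hassibi (2019) treated convex penalties that do not depend on the design. Gerbelot, Abbara and Krzakala (2023) studied convex estimators with rotationally invariant designs.

Our proof pairs a comparison inequality with an iterative construction. Vilucchio et al. (2025) used that strategy for nonconvex estimators with Gaussian designs, where Gordon's (1985, 1988) inequality is available. Our iteration is a form of vector approximate message passing (Rangan, Schniter and Fletcher 2019), analyzed by the conditioning method of Bolthausen (2014). Our stability inequality is of the type introduced by de Almeida and Thouless (1978).

### 1.4 Organization and notation

Section 2 defines the limiting problem and Section 3 relates it to the estimator. Section 4 states the theorem on rotations. Proofs are in the Supplement.

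Throughout, $p/n\to\kappa\in(0,1)$ and $\boldsymbol\beta_0^T\boldsymbol\Sigma\boldsymbol\beta_0\to\gamma^2$ with $\gamma>0$, while $\alpha_0$ and $u$ are fixed. We do not assume $u_0\le u$ unless we say so. The variable $Z$ is standard normal, $Y\mid Z$ is Bernoulli with logit $\alpha_0+\gamma Z$, and $G$ is standard normal and independent of $(Y,Z)$. We put $\sigma^2=\mathrm E\{\mathrm{var}(Y\mid Z)\}$. Primes on $\ell$ denote derivatives in its second argument, and $\boldsymbol\iota=(1,0,\dots,0)^T\in\mathbb R^u$.

## 2 A limiting envelope problem

### 2.1 Spectral summaries

Let $(t_j,\mathbf q_j)$ be the eigenvalues and orthonormal eigenvectors of $\mathbf S$. The spectral measure of a matrix $\mathbf A$ with $p$ rows is the matrix-valued measure

$$
\mathsf m_{\mathbf A}=\sum_{j=1}^p\mathbf A^T\mathbf q_j\mathbf q_j^T\mathbf A\,\delta_{t_j}.
$$

Let $\mathbf e=\mathbf S^{1/2}\boldsymbol\beta_0/\|\mathbf S^{1/2}\boldsymbol\beta_0\|$. We assume the following condition throughout.

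**Condition S.** *There are nonrandom measures $\rho$ and $\mu$, compactly supported in $(0,\infty)$, for which the following hold in probability.*

1. *$n^{-1}\sum_j\delta_{t_j}\to\rho$ and $\mathsf m_{\mathbf e}\to\mu$ weakly.*
2. *The set $\mathrm{supp}\,\mu\setminus\mathrm{supp}\,\rho$ is finite, each of its points attracts exactly one eigenvalue, and the other eigenvalues approach $\mathrm{supp}\,\rho$ uniformly.*

The total masses of $\rho$ and $\mu$ are $\kappa$ and $1$. The condition concerns only a Wishart matrix. It describes the standard behavior of generalized spiked models, in which the material part is fixed and the immaterial spectrum converges without outliers (Baik and Silverstein 2006; Paul 2007; Rubio and Mestre 2011; Bai and Yao 2012).

Given $(\boldsymbol\beta,\boldsymbol\Gamma)$, let $\tau=\|\mathbf S^{1/2}\boldsymbol\beta\|$. Choose an orthonormal basis $\boldsymbol\Theta$ of $\mathrm{span}(\mathbf S^{1/2}\boldsymbol\Gamma)$ with $\mathbf S^{1/2}\boldsymbol\beta=\tau\boldsymbol\Theta\boldsymbol\iota$. We call $(\mathsf m_{(\mathbf e,\boldsymbol\Theta)},\tau)$ a *summary* of the parameter. Summaries are compared in any metric for weak convergence of the measure and convergence of $\tau$ in $[0,\infty]$.

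**Definition 1.** *A profile is a triple $P=(\mathbf f,\mathbf h,\boldsymbol\pi)$. Here $\mathbf f\in L^2(\mu;\mathbb R^u)$, $\mathbf h\in L^2(\rho;\mathbb R^u)$, $\int h_1\,d\rho\ge0$, and $\boldsymbol\pi$ is a positive semidefinite $u\times u$ matrix measure on $\mathrm{supp}\,\rho$. We require*

$$
\boldsymbol\Pi=\mathbf f\mathbf f^T\mu+\mathbf h\mathbf h^T\rho+\boldsymbol\pi
$$

*to have total mass $\mathbf I_u$. A configuration is a pair $(P,\tau)$ with $\tau\in[0,\infty]$, and it is finite if $\tau<\infty$. Its summary consists of $\tau$ and the matrix measure with diagonal blocks $\mu,\boldsymbol\Pi$ and off-diagonal block $\mathbf f\mu$.*

Informally, $\mathbf f$ is the part of the fitted basis that follows the signal, $\mathbf h$ is the part that fits noise, and $\boldsymbol\pi$ is the remainder. For a profile, put

$$
\mathbf N_k=\int t^{-k}d\boldsymbol\Pi,\qquad K(P)=\log|\mathbf N_2|-2\log|\mathbf N_1|,
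$$

$$
m=\int f_1\,d\mu,\qquad w=\int h_1\,d\rho,\qquad v=(1-m^2-w^2)^{1/2}.
$$

The Cauchy–Schwarz inequality gives $K\ge0$ and

$$
w^2\le\kappa(1-m^2),\qquad v^2\ge(1-\kappa)(1-m^2). \tag{2.1}
$$

For a finite configuration we write $(\bar m,\bar v,\bar w)=\tau(m,v,w)$.

### 2.2 The limiting criterion

Define

$$
\Phi(\bar m,\bar v,\bar w)=\min_{\alpha,R}\ 2\,\mathrm E\,\ell(Y,\ \alpha+\bar mZ+\bar vG+R). \tag{2.2}
$$

The minimum is over real $\alpha$ and functions $R$ of $(Y,Z,G)$ that are orthogonal to $1,Z,G$ and satisfy $\mathrm ER^2\le\bar w^2$. Let $\Phi_\infty$ be the same minimum for the loss $\ell_\infty(y,z)=z_+-yz$. The limiting criterion is

$$
D(P,\tau)=\Phi(\tau m,\tau v,\tau w)+K(P),\qquad\tau<\infty. \tag{2.3}
$$

We set $D(P,\infty)=K(P)$ if $\Phi_\infty(m,v,w)=0$, and $D(P,\infty)=\infty$ otherwise. Infinite configurations represent separation of the data. The function $D$ is lower semicontinuous on a compact space (Section A.1), so it attains its minimum $V$.

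When $\bar w>0$, Lemma 1 shows that the optimal linear predictor $\vartheta=\alpha+\bar mZ+\bar vG+R$ in (2.2) solves

$$
\vartheta+\lambda\ell'(Y,\vartheta)=c_0+c_1Z+c_2G \tag{2.4}
$$

for constants $c_0,c_1,c_2$ and $\lambda>0$.

**Definition 2.** *A finite configuration is stable if $\bar w=0$, or if $\chi_1\chi_2<1$, where*

$$
\chi_1=\frac{\int h_1^2\,d\rho-w^2}{v^2},\qquad \chi_2=\frac{\mathrm{var}(\partial\vartheta/\partial G)}{\bar w^2}.
$$

*The infimum of $D$ over stable configurations is denoted by $V^+$.*

## 3 Asymptotic properties of the estimator

### 3.1 The likelihood surface

Our first theorem describes the likelihood surface at every summary.

**Theorem 1.** *Assume model (1.1), the limits in Section 1.4 and Condition S.*

1. *Let $\mathcal A$ be a closed set of summaries. Suppose the real number $d$ is smaller than $D(P,\tau)$ for every configuration with summary in $\mathcal A$. With probability tending to one, every parameter with a summary in $\mathcal A$ has $D_n>d$.*
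2. *Let $(P,\tau)$ be stable and let $\varepsilon>0$. With probability tending to one, some parameter has a summary within $\varepsilon$ of that of $(P,\tau)$ and has $D_n\le D(P,\tau)+\varepsilon$.*

*In particular, $V-o_p(1)\le\inf D_n\le V^++o_p(1)$.*

The bounds coincide whenever some minimizer of $D$ is stable.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $V=V^+$. Then $\inf D_n\to V$ in probability.*

1. *If every minimizer of $D$ is finite, then $\widehat{\boldsymbol\beta}_{\rm env}$ exists with probability tending to one. The distance from its summary to the set of summaries of minimizers tends to zero in probability.*
2. *If every minimizer is infinite, then for each $T$ the probability that $\widehat{\boldsymbol\beta}_{\rm env}$ exists with $\|\mathbf S^{1/2}\widehat{\boldsymbol\beta}_{\rm env}\|\le T$ tends to zero.*

In part 1, the inner product $\boldsymbol\beta_0^T\widehat{\boldsymbol\beta}_{\rm env}$ approaches $\tau\gamma\int t^{-1}f_1\,d\mu$, and the squared error $\|\widehat{\boldsymbol\beta}_{\rm env}-\boldsymbol\beta_0\|^2$ approaches

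$$
\int\frac{(\tau f_1-\gamma)^2}{t}\,d\mu+\tau^2\int\frac{h_1^2}{t}\,d\rho+\tau^2\int\frac{d\pi_{11}}t. \tag{3.1}
$$

Both expressions are evaluated at a minimizer. If there are several minimizers, convergence is to the set of resulting values.

### 3.2 When the limit is exact

**Proposition 1.** *A finite configuration is stable in either of the following cases.*

1. *$\tau^2(1-m^2)\le16\sigma^2$.*
2. *It minimizes $D$ over configurations with $\tau\le T$, for some $T$, and the matrix*

$$
\mathbf A(t)=\mathbf I_u-2t^{-1}\mathbf N_1^{-1}+t^{-2}\mathbf N_2^{-1}
$$

*is positive semidefinite on $\mathrm{supp}\,\rho$.*

The sample version of $\tau^2(1-m^2)$ is

$$
\widehat r^{\,2}=\min_c\,(\widehat{\boldsymbol\beta}_{\rm env}-c\boldsymbol\beta_0)^T\mathbf S(\widehat{\boldsymbol\beta}_{\rm env}-c\boldsymbol\beta_0).
$$

This is the variance of the fitted logits left unexplained by the true logits. The next corollary needs no stability assumption: the limiting problem describes the estimator unless this error is large.

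**Corollary 2.** *Under the conditions of Theorem 1, let $\mathcal M$ be the set of summaries of minimizers of $D$ among finite configurations with $\tau^2(1-m^2)\le16\sigma^2$. For every $\varepsilon>0$, the probability that $\widehat{\boldsymbol\beta}_{\rm env}$ exists, has $\widehat r^{\,2}\le16\sigma^2$, and has a summary farther than $\varepsilon$ from $\mathcal M$ tends to zero.*

We next give conditions on the model alone.

**Theorem 2.** *Assume the conditions of Theorem 1.*

1. *Suppose $u_0$ is fixed and $u\ge u_0$. There is $\kappa_0>0$, depending only on $(\alpha_0,\gamma,u_0)$, such that for $\kappa\le\kappa_0$ every minimizer of $D$ is finite and stable. Hence $V=V^+$.*
2. *Let $\kappa\in(0,1)$ be arbitrary, let $u=1$, and let $\boldsymbol\Sigma=\mathbf I_p+(\omega-1)\boldsymbol\beta_0\boldsymbol\beta_0^T/\|\boldsymbol\beta_0\|^2$. There is $C=C(\kappa,\alpha_0)$ such that, whenever $\gamma,\omega\ge C$, we have $V=V^+$ and the ordinary maximum likelihood estimator exists with probability tending to zero. For each $\gamma\ge C$, all minimizers of $D$ are finite when $\omega$ is sufficiently large, and their $(\tau,m)$ tend to $(\gamma,1)$ as $\omega\to\infty$.*

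Part 1 requires no gap between the material and immaterial eigenvalues, and it allows the working dimension to be too large. Part 2 is a high-dimensional version of the design in Section 5.1 of Cook and Zhang (2015). At any $\kappa<1$, it gives separable regressions in which the envelope likelihood has a finite maximizer and the limiting in-sample error $(\widehat{\boldsymbol\beta}_{\rm env}-\boldsymbol\beta_0)^T\mathbf S(\widehat{\boldsymbol\beta}_{\rm env}-\boldsymbol\beta_0)$ is arbitrarily small.

### 3.3 The form of the solution

For a finite configuration with $\bar w>0$, use the constants in (2.4) to define

$$
\nu=\frac{c_2-\bar v}{\lambda\bar v},\qquad a_*=\frac{c_2\bar m-c_1\bar v}{\lambda\bar v},\qquad b_*=\frac{c_2\bar w}{\lambda\bar v},\qquad
\mathbf Q(t)=\nu\boldsymbol\iota\boldsymbol\iota^T+\tau^{-2}\mathbf A(t).
$$

**Proposition 2.** *Let $(P,\tau)$ be a finite minimizer of $D$ with $\bar w>0$.  Outside the at most $2u$ zeros of $|\mathbf Q(t)|$, the measure $\boldsymbol\pi$ vanishes and*

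$$
\tau\mathbf f=a_*\mathbf Q^{-1}\boldsymbol\iota\quad(\mu\text{-a.e.}),\qquad \tau\mathbf h=b_*\mathbf Q^{-1}\boldsymbol\iota\quad(\rho\text{-a.e.}).
$$

Thus such minimizers depend on finitely many scalars. Let $\varphi=\boldsymbol\iota^T\mathbf Q^{-1}\boldsymbol\iota$, a rational function of degree at most $2u$. If $|\mathbf Q|$ has no zero on $\mathrm{supp}(\mu+\rho)$, then (3.1) is the limiting squared error of

$$
\varphi(\mathbf S)\{(a_*/\gamma)\boldsymbol\beta_0+b_*\mathbf S^{-1/2}\mathbf g\},
$$

where $\mathbf g\sim N(0,\mathbf I_p/n)$ is independent of $\mathbf S$. In this sense, enveloping applies a rational spectral filter to a rescaled normal estimator.

As a formal check, take $u=1$ with material eigenvalue $\omega$, and insert the fixed-$p$ values $\nu=\sigma^2$, $\tau=\gamma$ and $N_k=\omega^{-k}$. Then

$$
\nu\varphi(t)=\frac{\sigma^2\gamma^2t^2}{\sigma^2\gamma^2t^2+(t-\omega)^2}.
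$$

This is the variance ratio that Proposition 4 of Cook and Zhang (2015) gives along an immaterial eigenvector with eigenvalue $t$.

## 4 Random rotations of nonconvex sets

For a nonempty compact subset $\mathcal C$ of the unit sphere in $\mathbb R^n$, define its width as

$$
\mathrm{wd}(\mathcal C)=\mathrm E\max_{\mathbf x\in\mathcal C}\mathbf a^T\mathbf x,
$$

where $\mathbf a$ is uniform on the sphere.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there are constants $c,C>0$ with the following property. Let $\mathcal C$ and $\mathcal B$ be nonempty compact subsets of the unit sphere in $\mathbb R^n$ such that*

$$
\mathrm{wd}(\mathcal C)^2+\mathrm{wd}(\mathcal B)^2\le1-\varepsilon.
$$

*If $\mathbf O$ is a Haar orthogonal matrix, then $\Pr(\mathbf O\mathcal C\cap\mathcal B\ne\emptyset)\le Ce^{-cn}$.*

The threshold 1 is sharp, as the unit spheres of two subspaces show. Gordon (1988) proved a result of this kind when one set is the sphere of a subspace. Amelunxen et al. (2014) proved one when both sets generate convex cones. We have not found the statement for two arbitrary sets in the literature.

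In our application, $\mathcal C$ consists of error directions with a prescribed spectral summary, and $\mathcal B$ consists of directions in the sample space that give a small deviance.

## 5 Discussion

The limiting problem separates the two parts of the envelope likelihood. The logistic model enters through $\Phi$, and the predictor covariance enters through $(\mu,\rho)$. The penalty controls overfitting by making it costly to increase $w$.

We have not proved that $V=V^+$ for all models. Outside the cases in Section 3.2, what remains is Theorem 1 and Corollary 2. We have also not proved uniqueness of the minimizer, mapped the region where minimizers are infinite, or derived confidence intervals for individual coefficients. The results concern global minimization of (1.2), with normal predictors and fixed $u$. Theorem 3 does not involve the loss, so it may be useful for Poisson and Cox envelopes as well.

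# Supplement: Proofs and Technical Details

## A Preliminaries

### A.1 Properties of the limiting problem

Identify a profile with the matrix measure

$$
\begin{pmatrix}\mu&0&\mathbf f^T\mu\\0&\rho&\mathbf h^T\rho\\\mathbf f\mu&\mathbf h\rho&\boldsymbol\Pi\end{pmatrix}, \tag{A.1}
$$

and use weak convergence. Every positive semidefinite matrix measure with leading block $\mathrm{diag}(\mu,\rho)$ has this form for some $\boldsymbol\pi\ge0$. To see this, take densities with respect to its trace and form the Schur complement.

At an isolated atom of $\mu$ outside $\mathrm{supp}\,\rho$, the condition $\boldsymbol\pi=0$ says that the mass matrix has rank one. This condition is closed. Profiles, and hence configurations, therefore form a compact space on which $m,v,w$ and $K$ are continuous.

The minima defining $\Phi$ and $\Phi_\infty$ are attained, because the constraint set for $R$ is weakly compact and the convex objective is coercive in $\alpha$. Both functions are convex, even in the second argument, nonincreasing in the third, and 2-Lipschitz in each argument. In particular, they are nondecreasing in $\bar v\ge0$. Since $0\le\ell-\ell_\infty\le\log2$,

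$$
\tau\Phi_\infty(m,v,w)\le\Phi(\tau m,\tau v,\tau w)\le\tau\Phi_\infty(m,v,w)+2\log2. \tag{A.2}
$$

This gives lower semicontinuity of $D$ at $\tau=\infty$.

Both labels have positive probability given $(Z,G)$, so $\Phi_\infty(m,v,0)>0$ unless $m=v=0$. The population deviance $\Phi(\cdot,\cdot,0)$ has the unique minimizer $(\gamma,0)$. We denote its minimum by $\Phi_0$.

**Lemma 1.** *If $\bar v,\bar w>0$, the optimal $\vartheta$ in (2.2) is unique, satisfies (2.4), and has $\mathrm ER^2=\bar w^2$. With $s=\{1+\lambda\ell''(Y,\vartheta)\}^{-1}$,*

$$
\partial\vartheta/\partial G=c_2s,\qquad \bar v=c_2\,\mathrm Es,\qquad \mathrm E(\partial R/\partial G)^2=c_2^2\,\mathrm{var}(s)>0. \tag{A.3}
$$

*Proof.* Uniqueness follows from strict convexity. The multiplier rule gives $\eta\ge0$ such that $\ell'(Y,\vartheta)+\eta R\in\mathrm{span}(1,Z,G)$. If $\eta=0$, then $\ell'(Y,\vartheta)$ is a function of $(Z,G)$. This is impossible, since its sign determines $Y$. Hence $\eta>0$, the constraint is active, and (2.4) holds with $\lambda=1/\eta$.

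Equation (2.4) makes $\vartheta$ a smooth Lipschitz function of $(Z,G)$ for each $Y$. Differentiation and Gaussian integration by parts give the identities in (A.3). In particular $c_2>0$, so $\vartheta$ has no atoms and $s$ is not constant. □

For $\mathbf z\in\mathbb R^n$, put $L_n(\mathbf z)=\inf_\alpha 2n^{-1}\sum_i\ell(Y_i,\alpha+z_i)$.

**Lemma 2.** *Suppose the empirical law of $(Y_i,Z_i,G_i)$ converges, with second moments, to the law of $(Y,Z,G)$. Suppose also that $\|\mathbf R\|^2/n\to\bar w^2$ and $\mathbf R^T(\mathbf 1,\mathbf Z,\mathbf G)/n\to0$. Then*

$$
\liminf L_n(\bar m\mathbf Z+\bar v\mathbf G+\mathbf R)\ge\Phi(\bar m,\bar v,\bar w).
$$

*The same holds with $\ell_\infty$ and $\Phi_\infty$.*

*Proof.* Optimal intercepts are bounded, because both labels have positive limiting frequency. Along a subsequence attaining the lower limit, we may assume that the intercepts converge and that the empirical law of $(Y_i,Z_i,G_i,R_i)$ converges weakly.

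In the limit $\mathrm ER^2\le\bar w^2$. The variable $R$ is orthogonal to $1,Z,G$, by uniform integrability of the products. Apply Fatou's lemma, and then use Jensen's inequality to replace $R$ by $\mathrm E(R\mid Y,Z,G)$. □

### A.2 Conditioning on the sample covariance

The centered design matrix is $\sqrt n\,\mathbf U\mathbf S^{1/2}$. Here $\mathbf U$ is a uniform orthonormal $p$-frame in $\mathbf 1^\perp$, independent of $(\mathbf S,\overline{\mathbf X})$.

We condition on $(\mathbf S,\overline{\mathbf X})$. By the subsequence criterion for convergence in probability, we may treat these as a deterministic sequence satisfying Condition S, $\boldsymbol\beta_0^T\overline{\mathbf X}\to0$ and $\boldsymbol\beta_0^T\mathbf S\boldsymbol\beta_0\to\gamma^2$.

Use the eigenvectors of $\mathbf S$ as coordinates, and embed $\mathbb R^p$ in $\mathbb R^n$ by adding zeros. Let $\mathbf e_0$ be the last coordinate vector. Complete $\mathbf U$ at random to an orthogonal matrix $\mathbf O$ with $\mathbf O\mathbf e_0=\mathbf 1/\sqrt n$, and put $\mathbf Z=\sqrt n\,\mathbf O\mathbf e$.

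The labels depend on $\mathbf O$ only through $\mathbf Z$. Given $(\mathbf Y,\mathbf Z)$, the matrix $\mathbf O$ therefore acts as a Haar isometry from $\{\mathbf e_0,\mathbf e\}^\perp$ to $\{\mathbf 1,\mathbf Z\}^\perp$. The vector $\mathbf Z$ is a standardized normal sample, so the empirical law of $(Y_i,Z_i)$ converges in probability, with second moments, to that of $(Y,Z)$.

Changing basis in (1.2) gives

$$
\inf_\alpha D_n=L_n(\tau\sqrt n\,\mathbf O\boldsymbol\Theta\boldsymbol\iota)+\log|\boldsymbol\Theta^T\mathbf S^{-2}\boldsymbol\Theta|-2\log|\boldsymbol\Theta^T\mathbf S^{-1}\boldsymbol\Theta|. \tag{A.4}
$$

The penalty is thus a continuous function of the summary, and it agrees with $K$ at the summary of a configuration.

## B Proofs

### B.1 Theorem 3

We use the following form of Gordon's (1985) inequality; see also Thrampoulidis, Oymak and Hassibi (2015). Let $\mathbf M\in\mathbb R^{k\times N}$, $\mathbf g\in\mathbb R^N$ and $\boldsymbol\xi\in\mathbb R^k$ have independent standard normal entries. For compact $\mathcal T\subset\mathbb R^N\times\mathbb R^k$,

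$$
\Pr\{\exists(\mathbf x,\mathbf z)\in\mathcal T:\mathbf M\mathbf x=\mathbf z\}\le2\Pr\big\{\exists(\mathbf x,\mathbf z)\in\mathcal T:\big\|\mathbf z-\|\mathbf x\|\boldsymbol\xi\big\|\le\mathbf g^T\mathbf x\big\}. \tag{B.1}
$$

Indeed, let $\xi_0$ be another independent standard normal variable. Compare the processes $\mathbf d^T\mathbf M\mathbf x+\xi_0\|\mathbf x\|$ and $\|\mathbf x\|\mathbf d^T\boldsymbol\xi-\mathbf g^T\mathbf x$, where $\|\mathbf d\|=1$. Their covariances differ by

$$
(1-\mathbf d^T\mathbf d')(\|\mathbf x\|\|\mathbf x'\|-\mathbf x^T\mathbf x'),
$$

which is nonnegative and vanishes when $\mathbf x=\mathbf x'$. After subtracting $\mathbf d^T\mathbf z$ from each, Gordon's inequality says that $\min_{\mathcal T}\max_{\mathbf d}$ of the first is stochastically at least that of the second. Restricting to $\xi_0\le0$ gives (B.1).

The next lemma trades a small block of linear constraints for one random direction on each side.

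**Lemma 3.** *Let $0<\delta<1/10$, $k\le\delta^2N$ and $\zeta>0$. Let $\mathcal T$ be a compact set of pairs of vectors in the unit ball of $\mathbb R^N$. Let $\mathbf A,\mathbf B$ be independent uniform $k\times N$ matrices with orthonormal rows, and let $\mathbf a,\mathbf b$ be independent uniform unit vectors. Then*

$$
\begin{aligned}
&\Pr\{\exists(\mathbf x,\mathbf y)\in\mathcal T:\mathbf A\mathbf x=\mathbf B\mathbf y,\ \|\mathbf A\mathbf x\|\ge\zeta\}\\
&\quad\le4\Pr\{\exists(\mathbf x,\mathbf y)\in\mathcal T:(\mathbf a^T\mathbf x)^2+(\mathbf b^T\mathbf y)^2\ge(1-10\delta)\zeta^2\}+C_\delta e^{-c_\delta k}.
\end{aligned}
$$

*Proof.* Write $\mathbf A=(\mathbf M_1\mathbf M_1^T)^{-1/2}\mathbf M_1$ with $\mathbf M_1$ Gaussian, and construct $\mathbf B$ likewise from $\mathbf M_2$. Except with probability $4e^{-k/2}$, all singular values of both $\mathbf M_i/\sqrt N$ lie in $[1-2\delta,1+2\delta]$.

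In that case the event on the left implies the existence of $(\mathbf x,\mathbf y)\in\mathcal T$ and $\mathbf z,\mathbf z_1,\mathbf z_2$ such that

$$
\zeta\le\|\mathbf z\|\le1,\qquad\|\mathbf z_i-\mathbf z\|\le2\delta\|\mathbf z\|, \tag{B.2}
$$

and such that $\mathbf M_1\mathbf x=\sqrt N\mathbf z_1$ and $\mathbf M_2\mathbf y=\sqrt N\mathbf z_2$.

Apply (B.1) to $\mathbf M_1$ given $\mathbf M_2$, and then to $\mathbf M_2$ given $(\mathbf g_1,\boldsymbol\xi_1)$. At the cost of a factor 4, we may keep (B.2) and replace the two equations by

$$
\mathrm{dist}(\mathbf z_1,\mathbb R\boldsymbol\xi_1)\le\mathbf g_1^T\mathbf x/\sqrt N,\qquad \mathrm{dist}(\mathbf z_2,\mathbb R\boldsymbol\xi_2)\le\mathbf g_2^T\mathbf y/\sqrt N.
$$

Except with probability $C_\delta e^{-c_\delta k}$, we have $\|\mathbf g_i\|\le(1+\delta)\sqrt N$, and the cosine between $\boldsymbol\xi_1$ and $\boldsymbol\xi_2$ is at most $\delta$ in absolute value. The sum of the projections onto the two lines then has norm at most $1+\delta$, so

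$$
\mathrm{dist}^2(\mathbf z,\mathbb R\boldsymbol\xi_1)+\mathrm{dist}^2(\mathbf z,\mathbb R\boldsymbol\xi_2)\ge(1-\delta)\|\mathbf z\|^2.
$$

Take $\mathbf a=\mathbf g_1/\|\mathbf g_1\|$ and $\mathbf b=\mathbf g_2/\|\mathbf g_2\|$. The triangle inequality in $\mathbb R^2$ and (B.2) give

$$
\{(\mathbf a^T\mathbf x)^2+(\mathbf b^T\mathbf y)^2\}^{1/2}\ge\frac{\sqrt{1-\delta}-2\sqrt2\,\delta}{1+\delta}\,\zeta\ge(1-5\delta)\zeta.\qquad\square
$$

*Proof of Theorem 3.* We may assume $n$ is large. Set

$$
\delta=\varepsilon/31,\qquad k=\lfloor\delta^3n\rfloor,\qquad J=\lfloor(1-2\delta)/\delta^3\rfloor,\qquad\zeta^2=(1-\delta)\delta^3.
$$

Write $\mathbf O=\mathbf B^T\mathbf A$, where $\mathbf A$ and $\mathbf B$ are independent Haar matrices. Among the rows of $\mathbf A$, designate $J$ disjoint blocks $\mathbf A_i$ of $k$ rows and $J$ further rows $\mathbf a_i^T$. Designate the corresponding rows of $\mathbf B$. At least $\delta n$ rows remain unused.

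For $0\le j\le J$, let $E_j$ be the event that some $(\mathbf x,\mathbf y)\in\mathcal C\times\mathcal B$ satisfies

$$
\mathbf A_i\mathbf x=\mathbf B_i\mathbf y,\quad\|\mathbf A_i\mathbf x\|\ge\zeta\qquad(i\le j),
$$

$$
(\mathbf a_i^T\mathbf x)^2+(\mathbf b_i^T\mathbf y)^2\ge(1-10\delta)\zeta^2\qquad(i>j).
$$

Suppose $\mathbf O\mathbf x=\mathbf y$ for some pair in $\mathcal C\times\mathcal B$. Given $\mathbf O$, the vector $\mathbf A\mathbf x=\mathbf B\mathbf y$ is uniform on the sphere. Its $J$ designated blocks all have norm at least $\zeta$ with probability at least $1/2$. Hence

$$
\Pr(\mathbf O\mathcal C\cap\mathcal B\neq\emptyset)\le2\Pr(E_J).
$$

Next condition on $\mathbf A_i,\mathbf B_i$ for $i<j$ and on $\mathbf a_i,\mathbf b_i$ for $i>j$. Each of $\mathbf A_j$ and $\mathbf a_j$ is uniform in the orthogonal complement of the conditioned rows of $\mathbf A$, which has dimension $N\ge\delta n$. The same holds, independently, for $\mathbf B$. Project the pairs satisfying all constraints with $i\ne j$ onto these two complements, and apply Lemma 3. This gives

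$$
\Pr(E_j)\le4\Pr(E_{j-1})+Ce^{-cn}.
$$

Finally, on $E_0$ some pair satisfies

$$
\sum_i(\mathbf a_i^T\mathbf x)^2+\sum_i(\mathbf b_i^T\mathbf y)^2\ge J(1-10\delta)\zeta^2\ge1-14\delta. \tag{B.3}
$$

For each unit $\mathbf d\in\mathbb R^J$, the vector $\sum_id_i\mathbf a_i$ is uniform on the sphere. Concentration on the sphere and a $\delta$-net of such $\mathbf d$ show that

$$
\max_{\mathbf x\in\mathcal C}\Big\{\sum_i(\mathbf a_i^T\mathbf x)^2\Big\}^{1/2}\le\mathrm{wd}(\mathcal C)+2\delta
$$

except with probability $Ce^{-cn}$. The same holds for $\mathcal B$. The left side of (B.3) is then at most $1-\varepsilon+16\delta<1-14\delta$. Thus $\Pr(E_0)\le Ce^{-cn}$. Since $J$ depends only on $\varepsilon$, the theorem follows. □

### B.2 Theorem 1, part 1

All summaries eventually lie in a fixed compact space. It therefore suffices to prove the assertion for a neighborhood of each point of $\mathcal A$ in that space.

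By Condition S and Section A.1, every limit of sample summaries is the summary of a configuration. Any other point has a neighborhood that eventually contains no sample summary.

Fix, then, the summary of a configuration. It determines $\tau$, $K$, $m$ and $r=(1-m^2)^{1/2}$. Among profiles with this summary choose one with the largest $w$, and let $v=(r^2-w^2)^{1/2}$. First suppose that $0<\tau<\infty$ and $r>0$. Fix $\delta>0$.

*The set in the sample space.* Let $\mathcal B$ be the set of unit vectors $\mathbf y\perp\mathbf 1,\mathbf Z$ such that

$$
L_n(\tau m\mathbf Z+\tau r\sqrt n\,\mathbf y)\le\Phi(\tau m,\tau v,\tau w)-\delta.
$$

By continuity and monotonicity of $\Phi$, there is $\eta\in(0,v)$ such that

$$
\Phi\{\tau m,\tau v',\tau(r^2-v'^2)^{1/2}\}>\Phi(\tau m,\tau v,\tau w)-\delta\qquad\text{for }v'\in[v-\eta,r]. \tag{B.4}
$$

Let $\mathbf G\sim N(0,\mathbf I_n)$ be independent of the data. Work along a subsequence on which the empirical law of $(Y_i,Z_i,G_i)$ converges almost surely, with second moments.

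Suppose that $\mathbf y\in\mathcal B$ and $r\mathbf G^T\mathbf y/\sqrt n\to v'\ge v-\eta$ along a further subsequence. The vector $\mathbf R=\tau(r\sqrt n\,\mathbf y-v'\mathbf G)$ then satisfies Lemma 2 with squared radius $\tau^2(r^2-v'^2)$. By (B.4), this contradicts $\mathbf y\in\mathcal B$.

The maximum of $\mathbf G^T\mathbf y/\sqrt n$ is bounded in absolute value by $\|\mathbf G\|/\sqrt n$, so we may take conditional expectations. With widths measured in $\{\mathbf 1,\mathbf Z\}^\perp$, either $\mathcal B$ is empty or

$$
\mathrm{wd}(\mathcal B)\le(v-\eta)/r+o_p(1). \tag{B.5}
$$

*The set in the parameter space.* Take a small closed neighborhood $\mathcal N$ of the spectral measure in the fixed summary. Let $\mathcal C$ consist of the normalized projections of $\boldsymbol\Theta\boldsymbol\iota$ onto $\mathbf e^\perp$, over all $\boldsymbol\Theta$ with $\mathsf m_{(\mathbf e,\boldsymbol\Theta)}\in\mathcal N$.

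For an independent $\mathbf g\sim N(0,\mathbf I_p/n)$, a variance calculation gives $\mathsf m_{(\mathbf e,\mathbf g)}\to\mathrm{diag}(\mu,\rho)$ in probability. Pass to a subsequence with almost sure convergence. Every limit of $\mathsf m_{(\mathbf e,\mathbf g,\boldsymbol\Theta)}$ is then a profile (A.1), up to the sign of $\mathbf h$, even if $\boldsymbol\Theta$ depends on $\mathbf g$. Its value of $w$ is the limit of $|\mathbf g^T\boldsymbol\Theta\boldsymbol\iota|$.

Profiles form a compact space, and our $w$ is maximal for the fixed summary. So for any $\eta'>0$, a sufficiently small $\mathcal N$ gives either $\mathcal C=\emptyset$ or

$$
\mathrm{wd}(\mathcal C)\le(w+\eta')/r+o(1). \tag{B.6}
$$

*Conclusion.* Choose $\eta'$ so that $(v-\eta)^2+(w+\eta')^2<r^2$. Apply Theorem 3 in dimension $n-2$, conditionally on $(\mathbf Y,\mathbf Z)$. By (B.5) and (B.6), $\mathbf O\mathcal C$ misses $\mathcal B$ with probability tending to one.

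Now shrink the neighborhood of the summary further. The Lipschitz property of $\ell$ and (A.4) give $D_n\ge D(P,\tau)-3\delta$ throughout it, as required.

If $\tau<\infty$ and $\tau r=0$, the centered linear predictor is uniformly close in empirical $L^2$ to $\tau m\mathbf Z$. Lemma 2 with $\mathbf R=0$ gives the result.

If $\tau=\infty$ and $\Phi_\infty(m,v,w)=0$, use $L_n\ge0$. If $\tau=\infty$ and $\Phi_\infty(m,v,w)>0$, repeat the argument at scale 1 with $\ell_\infty$. Homogeneity shows that a parameter of scale $\tau'$ in the neighborhood has deviance at least $\tau'\Phi_\infty(m,v,w)/2$. This exceeds $d$ when the neighborhood of $\infty$ is small enough. □

### B.3 Theorem 1, part 2

Suppose first that $\bar w>0$. Let $(\alpha,R)$ be optimal in (2.2), and put $\mathcal F=R/\bar w$. By Lemma 1, $\mathcal F$ is Lipschitz in $(Z,G)$, is orthogonal to $1,Z,G$, and has unit second moment.

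Expand $\mathcal F$ in Hermite polynomials of $G$, with coefficients depending on $(Y,Z)$. If $G,G'$ are jointly standard normal with correlation $q$ and independent of $(Y,Z)$, then

$$
\mathrm E\{\mathcal F(Y,Z,G)\mathcal F(Y,Z,G')\}=\psi_2(q)=\sum_{j\ge0}p_jq^j,
$$

where $p_j\ge0$, $\sum p_j=1$ and $\sum jp_j=\chi_2>0$.

*Approximation.* Approximate $\mathbf f$ and $\mathbf h$ in $L^2$ by bounded continuous functions. Approximate $\boldsymbol\pi$ weakly by $\mathbf H\mathbf H^T\rho$ with $\mathbf H$ bounded and continuous, which is possible because $\boldsymbol\pi$ lives on $\mathrm{supp}\,\rho$. Renormalize the total mass, and keep $\alpha$ and $\mathcal F$ fixed.

These changes have an arbitrarily small effect on the summary, on $\chi_1$, and on $\mathrm E\ell\{Y,\alpha+\tau(mZ+vG+w\mathcal F)\}$. We may therefore assume that the profile has this regular form and that $\chi_1\chi_2<1$.

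Choose a deterministic $p\times u$ matrix $\mathbf F$ for which $\mathsf m_{(\mathbf e,\mathbf F)}$ has limiting blocks $\mu$, $\mathbf f\mu$ and $\mathbf f\mathbf f^T\mu+\boldsymbol\pi$. A typical realization of the rows $\mathbf f(t_j)e_j+\mathbf H(t_j)\boldsymbol\xi_j/\sqrt n$, with independent standard normal $\boldsymbol\xi_j$, has this property.

Let $\boldsymbol\Delta$ be the $n\times n$ diagonal matrix with entries $h_1(t_j)$ for $j\le p$ and zeros otherwise. Define

$$
\mathcal G(\mathbf g)=v^{-1}\{\mathbf F\boldsymbol\iota-m\mathbf e+(\boldsymbol\Delta-w\mathbf I_n)\mathbf g\}.
$$

This map is Lipschitz uniformly in $n$, and $n^{-1}\mathrm{tr}(\boldsymbol\Delta-w\mathbf I_n)\to0$.

Let $\mathbf g,\mathbf g'$ be jointly normal, each $N(0,\mathbf I_n/n)$, with cross-covariance $q\mathbf I_n/n$. Then $\mathcal G(\mathbf g)$ is asymptotically orthogonal to $\mathbf e_0$, $\mathbf e$ and $\mathbf g'$, and

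$$
\mathcal G(\mathbf g)^T\mathcal G(\mathbf g')\to\psi_1(q)=1-\chi_1(1-q).
$$

Here $0<\chi_1\le1$, because $0<w^2\le\kappa\int h_1^2d\rho$ and $\int h_1^2d\rho\le1-m^2$.

*The iteration.* Start with an independent $\mathbf g_0\sim N(0,\mathbf I_n/n)$. For $k\ge1$ set

$$
\mathbf x_k=\mathcal G(\mathbf g_{k-1}),\qquad\mathbf G_k=\sqrt n\,\mathbf O\mathbf x_k,\qquad\mathbf y_k=\mathcal F(\mathbf Y,\mathbf Z,\mathbf G_k)/\sqrt n,\qquad\mathbf g_k=\mathbf O^T\mathbf y_k,
$$

where $\mathcal F$ acts coordinatewise.

We claim that, for fixed $k$, the arrays $\sqrt n(\mathbf g_0,\dots,\mathbf g_k)$ and $(\mathbf G_1,\dots,\mathbf G_k)$ are within $o_p(\sqrt n)$ in norm of arrays with independent, identically distributed centered normal rows. These normal arrays are independent of $(\mathbf Y,\mathbf Z)$. Their row covariances are nonsingular correlation matrices, and the $\mathbf g_0$ column is independent of the others.

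To prove the claim, suppose that the steps so far have revealed $\mathbf O\mathbf A=\mathbf B$. Conditionally on the past, $\mathbf O$ is Haar between the orthogonal complements of the two column spaces. For $\mathbf x$ determined by the past we may therefore write

$$
\mathbf O\mathbf x=\mathbf B(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf x+\|\mathbf P_{\mathbf A}^\perp\mathbf x\|\frac{\mathbf P_{\mathbf B}^\perp\boldsymbol\xi}{\|\mathbf P_{\mathbf B}^\perp\boldsymbol\xi\|}, \tag{B.7}
$$

where $\boldsymbol\xi$ is a fresh standard normal vector and $\mathbf P^\perp$ denotes projection onto the complement.

Before $\mathbf G_k$ is computed, the columns of $\mathbf A$ are $\mathbf e_0$, $\mathbf e$, and $\mathbf x_j,\mathbf g_j$ for $1\le j<k$. By induction and the properties of $\mathcal G$, its Gram matrix has a nonsingular block diagonal limit. Moreover, $\mathbf x_k$ is asymptotically orthogonal to all its columns except the earlier $\mathbf x_j$. So (B.7) expresses $\mathbf G_k$, up to $o_p(\sqrt n)$, as a fixed linear combination of the earlier $\mathbf G_j$ and $\boldsymbol\xi$.

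In the same way, $\mathbf y_k$ is asymptotically orthogonal to $\mathbf 1/\sqrt n$, $\mathbf Z/\sqrt n$ and all $\mathbf G_j/\sqrt n$ with $j\le k$. Formula (B.7) for $\mathbf O^T$ then expresses $\mathbf g_k$, up to $o_p(1)$, as a fixed linear combination of $\mathbf g_1,\dots,\mathbf g_{k-1}$ and a fresh $N(0,\mathbf I_n/n)$ vector.

The new limiting Gram matrices arise by applying $\psi_1$ and $\psi_2$ entrywise. Each function has nonnegative coefficients and is nonconstant. The Schur product theorem therefore shows that positive definiteness is preserved. This completes the induction.

*Conclusion.* Let $q_k$ be the limit of $\mathbf g_{k-1}^T\mathbf g_k$. Then $q_1=0$ and $q_{k+1}=\psi_2\{\psi_1(q_k)\}$. Convexity of $\psi_2$ on $[0,1]$ gives

$$
1-q_{k+1}\le\chi_1\chi_2(1-q_k),
$$

so $q_k\to1$.

For $k\ge2$, form $\boldsymbol\Theta$ by adding $g_{k-1,j}\mathbf h(t_j)^T$ to row $j$ of $\mathbf F$, for $j\le p$. The measure $\mathsf m_{(\mathbf e,\boldsymbol\Theta)}$ converges to that of the profile. In particular $\boldsymbol\Theta^T\boldsymbol\Theta\to\mathbf I_u$, so orthonormalization changes $\boldsymbol\Theta$ by $o_p(1)$.

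By construction $\boldsymbol\Theta\boldsymbol\iota=m\mathbf e+v\mathbf x_k+w\mathbf g_{k-1}$. Hence

$$
\sqrt n\,\mathbf O\boldsymbol\Theta\boldsymbol\iota=m\mathbf Z+v\mathbf G_k+w\mathcal F(\mathbf Y,\mathbf Z,\mathbf G_k)+w\sqrt n(\mathbf y_{k-1}-\mathbf y_k).
$$

The last term has limiting mean square $2w^2(1-q_k)$. With intercept $\alpha$ and scale $\tau$, the deviance is therefore at most

$$
2\,\mathrm E\,\ell\{Y,\alpha+\tau(mZ+vG+w\mathcal F)\}+2\tau w\{2(1-q_k)\}^{1/2}+o_p(1).
$$

Taking $k$ large and using (A.4) proves the assertion.

If $\bar w=0$, use the same approximation and form $\boldsymbol\Theta$ from $\mathbf g_0$. It is independent of $\mathbf O$, so (B.7) shows that the centered linear predictor has limiting law $\tau\{mZ+(1-m^2)^{1/2}G\}$. Up to the approximation error, this is $\bar mZ+\bar vG$. □

### B.4 Propositions 1 and 2

We may assume $\bar w>0$. Then $\bar v>0$ by (2.1).

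*Proof of Proposition 1, part 1.* Since $\ell''\le1/4$, we have $s\in[s_0,1]$ with $s_0=(1+\lambda/4)^{-1}$. Thus

$$
\frac{\mathrm{var}(s)}{(\mathrm Es)^2}\le\frac{(1-\mathrm Es)(\mathrm Es-s_0)}{(\mathrm Es)^2}\le\frac{(1-s_0)^2}{4s_0}.
$$

By (2.4), changing $Y$ from 0 to 1 increases $\vartheta$ by at least $\lambda s_0=4(1-s_0)$. Consequently

$$
\bar w^2\ge\mathrm E\{\mathrm{var}(\vartheta\mid Z,G)\}\ge16\sigma^2(1-s_0)^2.
$$

Put $x=\bar w/(4\sigma)$. The hypothesis gives $x<1$ and $\bar v^2\le16\sigma^2(1-x^2)$, and the last display gives $s_0\ge1-x$. From (A.3),

$$
\chi_2\le\frac{\bar v^2}{64\sigma^2s_0}\le\frac{1-x^2}{4(1-x)}<\frac12.
$$

Since $\chi_1\le1$, the configuration is stable. □

*The first variation.* Replace $(\mathbf f,\mathbf h,\boldsymbol\pi)$ by $(\bar{\mathbf f},\bar{\mathbf h},\bar{\boldsymbol\pi})=(\tau\mathbf f,\tau\mathbf h,\tau^2\boldsymbol\pi)$ and drop the constraint on total mass. Write the penalty in its basis-free form

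$$
\log|\bar{\mathbf N}_0|+\log|\bar{\mathbf N}_2|-2\log|\bar{\mathbf N}_1|.
$$

Gram–Schmidt orthonormalization turns each nearby triple into a configuration with $\tau^2=(\bar{\mathbf N}_0)_{11}$ and the same criterion value.

Holding $\alpha$ and $\mathcal F$ fixed gives a smooth upper bound $2\mathrm E\ell(Y,\alpha+\bar mZ+\bar vG+\bar w\mathcal F)$ for $\Phi$, with equality at the given point. By (2.4), its gradient there is

$$
(2/\lambda)(c_1-\bar m,\ c_2-\bar v,\ -\bar w).
$$

Now use $\bar v^2=\tau^2-\bar m^2-\bar w^2$, and denote variations by dots. The first variation of this bound plus the penalty is

$$
\int\mathrm{tr}\{\mathbf Q(t)\,d\dot{\bar{\boldsymbol\Pi}}\}-2a_*\dot{\bar m}-2b_*\dot{\bar w}. \tag{B.8}
$$

At a minimizer, (B.8) is nonnegative in every feasible direction.

*Proof of Proposition 2.* Varying $\bar{\mathbf f}$ and $\bar{\mathbf h}$ gives $\mathbf Q\bar{\mathbf f}=a_*\boldsymbol\iota$ and $\mathbf Q\bar{\mathbf h}=b_*\boldsymbol\iota$. Adding atoms to $\bar{\boldsymbol\pi}$ shows that $\mathbf Q\ge0$ on $\mathrm{supp}\,\rho$. Rescaling $\bar{\boldsymbol\pi}$ gives $\int\mathrm{tr}(\mathbf Q\,d\bar{\boldsymbol\pi})=0$, so $\boldsymbol\pi$ is carried by the zeros of $|\mathbf Q|$. Finally, $|t^2\mathbf Q(t)|$ is a polynomial of degree exactly $2u$, because $\nu>0$ by (A.3). □

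*Proof of Proposition 1, part 2.* The direction $\dot{\bar{\mathbf h}}=-\bar{\mathbf h}$ decreases $\tau$, so it is feasible. Since $\mathbf Q\ge\nu\boldsymbol\iota\boldsymbol\iota^T$ on $\mathrm{supp}\,\rho$, (B.8) gives $\nu\int\bar h_1^2d\rho\le b_*\bar w$. This is equivalent to

$$
\chi_1\le\frac{\bar w^2}{\bar v(c_2-\bar v)}.
$$

On the other hand, $0<s<1$ gives $\mathrm{var}(s)<\mathrm Es(1-\mathrm Es)$. By (A.3), $\chi_2<\bar v(c_2-\bar v)/\bar w^2$. Hence $\chi_1\chi_2<1$. □

### B.5 Corollaries 1 and 2

*Proof of Corollary 1.* Convergence of $\inf D_n$ is immediate from Theorem 1. By compactness and lower semicontinuity, $D$ is bounded away from $V$ outside any open neighborhood of the summaries of its minimizers. Theorem 1 then excludes all nearly optimal parameters from the complement of that neighborhood, with probability tending to one.

If all minimizers are finite, the search is thereby confined to bounded $\tau$. Since both labels occur with probability tending to one, the intercept is also confined to a compact set, and the infimum is attained. If all minimizers are infinite, apply the same exclusion to $\{\tau\le T\}$. □

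*Proof of Corollary 2.* The closure of the region $\{\tau<\infty,\ \tau^2(1-m^2)\le16\sigma^2\}$ adds only points with $\tau=\infty$ and $|m|=1$, where $D=\infty$. The restricted minimum is therefore attained at a finite configuration, which is stable by Proposition 1.

Apply part 2 of Theorem 1 to this configuration. Apply part 1 to the points of the closed region at distance at least $\varepsilon$ from $\mathcal M$. With probability tending to one, no parameter with such a summary is optimal. □

### B.6 Theorem 2

*Part 1.* Let $\boldsymbol\Gamma$ be a basis of the true envelope, and put $\boldsymbol\Omega=\boldsymbol\Gamma^T\boldsymbol\Sigma\boldsymbol\Gamma$. The matrices $n\boldsymbol\Gamma^T\mathbf S\boldsymbol\Gamma$ and $n(\boldsymbol\Gamma^T\mathbf S^{-1}\boldsymbol\Gamma)^{-1}$ are Wishart with scale $\boldsymbol\Omega$. Their degrees of freedom are $n-1$ and $n-1-p+u_0$. Hence $K_n(\boldsymbol\Gamma)\to-u_0\log(1-\kappa)$.

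With $\boldsymbol\Gamma_0$ an orthogonal completion,

$$
K_n(\boldsymbol\Gamma)=\log|\boldsymbol\Gamma^T\mathbf S\boldsymbol\Gamma|+\log|\boldsymbol\Gamma_0^T\mathbf S\boldsymbol\Gamma_0|-\log|\mathbf S|.
$$

By Fischer's inequality, adjoining $\boldsymbol\Gamma_0$ times a unit eigenvector of $\boldsymbol\Gamma_0^T\mathbf S\boldsymbol\Gamma_0$ does not increase $K_n$. We can thus reach dimension $u$. Evaluating (1.2) at the true coefficients and using Theorem 1 gives

$$
V\le\Phi_0-u_0\log(1-\kappa). \tag{B.9}
$$

The convex function $x\mapsto\min_{\bar m}\Phi(\bar m,x,0)-\Phi_0$ vanishes only at zero. It is therefore at least $cx$ for $x\ge2\sigma$, where $c>0$ depends only on $(\alpha_0,\gamma)$.

Suppose $\kappa\le1/2$ and $\bar r=\tau(1-m^2)^{1/2}>4\sigma$ at a finite configuration. By (2.1) and the Lipschitz property,

$$
D\ge\Phi(\bar m,\bar v,0)-2\bar w\ge\Phi_0+(c/\sqrt2-2\sqrt\kappa)\,\bar r.
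$$

For small enough $\kappa$, this exceeds the bound in (B.9).

Also $\Phi_\infty(m,v,w)\ge\Phi_\infty(m,v,0)-2\sqrt\kappa>0$ for small $\kappa$, since $m^2+v^2\ge1-\kappa$. This excludes infinite minimizers. Every minimizer therefore satisfies part 1 of Proposition 1.

*Part 2.* Here $\rho$ is $\kappa$ times the Marchenko–Pastur law. It has no atoms, does not depend on $\omega$, and is supported on $I=[t_-,t_+]$ with $t_\pm=(1\pm\sqrt\kappa)^2$. For large $\omega$ there is one outlying eigenvalue, with limit $\widehat\omega\ge\omega$ (Baik and Silverstein 2006). Since $\int t^{-1}d\mu=1/\omega$, we have $\mu(I)\le t_+/\omega$.

The existence threshold of Candès and Sur (2020) is

$$
\min_{a,b}\mathrm E\big[\{(2Y-1)(a+bZ)-G\}_+^2\big].
$$

When $\kappa$ exceeds it, the ordinary estimator exists with probability tending to zero. The threshold tends to zero as $\gamma\to\infty$, as is seen by taking $a=0$ and $b$ large and negative. It remains to study $D$.

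*Step 1: a good competitor.* The profile concentrated at $\widehat\omega$ with $f>0$ has $K=w=0$ and $m=\mu(\{\widehat\omega\})^{1/2}$. At a fixed scale $T$, its value has upper limit at most $2\mathrm E\log(1+e^{-T|Z|})$ as $\gamma,\omega\to\infty$. Thus $\inf_{\tau<\infty}D\to0$.

*Step 2: localization.* We claim there is $\varepsilon_0\in(0,\log(4/3)]$ such that, for large $\gamma$ and $\omega$,

$$
D(P,\tau)\le\varepsilon_0\quad\Longrightarrow\quad t_+N_1\le1/2. \tag{B.10}
$$

Otherwise there is a sequence with $\gamma,\omega\to\infty$, $D\to0$ and $N_1>1/(2t_+)$. The variance of $1/t$ under $\Pi$ is $N_1^2(e^K-1)$, which tends to zero. Along a subsequence, $\Pi$ therefore concentrates at one point of $I$.

Because $\mu(I)\to0$ and $\rho$ has no atoms, the Cauchy–Schwarz inequality gives $m\to0$ and $w\to0$. Now $G$ is independent of $Y$ and $\Pr(Y=1)\to1/2$, so $\Phi(0,x,0)\ge c(1+x)$ for all $x\ge0$, with a fixed $c>0$. The Lipschitz property gives $\Phi(xm,xv,xw)\ge c(1+x)/2$ eventually. By (A.2), this contradicts $D\to0$ for both finite and infinite $\tau$.

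*Step 3: stability.* If $D\le\varepsilon_0$, then $e^{-K}\ge3/4$. By (B.10), for $t\in I$,

$$
(tN_1)^2A(t)=(tN_1)^2-2tN_1+e^{-K}\ge0.
$$

By Step 1 and part 2 of Proposition 1, minimizers of $D$ over $\{\tau\le T\}$ are stable for all large $T$. Hence $V^+=\inf_{\tau<\infty}D$.

*Step 4: approximating infinite configurations.* Consider $\vartheta^\circ=(2Y-1)|Z+\delta G|$. As $\gamma\to\infty$, it converges in $L^2$ to a variable within $O(\delta^{3/2})$ of $Z+\delta G$. Choose $\delta$ small and then $\gamma$ large. We can write

$$
\vartheta^\circ=\alpha^\circ+m^\circ Z+v^\circ G+R^\circ,
$$

where $v^\circ>0$, $R^\circ\perp1,Z,G$, and

$$
\|R^\circ\|_2\le w^\circ:=v^\circ\{\kappa/(1-\kappa)\}^{1/2}.
$$

Since $(2Y-1)\vartheta^\circ>0$ almost surely, $\Phi(xm^\circ,xv^\circ,xw^\circ)\to0$ as $x\to\infty$. The triple $(m^\circ,v^\circ,w^\circ)$ is realized, before normalization, by the constant functions $f^\circ=m^\circ$ and $h^\circ=w^\circ/\kappa$ with $\pi^\circ=0$.

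Let $P=(f,h,\pi)$ satisfy $\Phi_\infty(m,v,w)=0$, and consider $(f+\eta f^\circ,h+\eta h^\circ,\pi)$ with $\eta>0$. For unnormalized triples, $m$ and $w$ are linear, and

$$
v=\Big\{\int f^2d\mu-m^2+\int h^2d\rho-w^2+\pi(I)\Big\}^{1/2}
$$

is a seminorm in $(f,h,\pi(I)^{1/2})$. So the perturbed triple has $v$-coordinate at most $v+\eta v^\circ$.

We have $\ell(y,z+z')\le\ell_\infty(y,z)+\ell(y,z')$. After multiplication by $x$, the perturbed triple therefore has deviance at most

$$
x\Phi_\infty(m,v,w)+\Phi(x\eta m^\circ,x\eta v^\circ,x\eta w^\circ),
$$

which tends to zero as $x\to\infty$. Its penalty tends to $K(P)$ as $\eta\to0$. Hence $\inf_{\tau<\infty}D=V$, and Step 3 gives $V=V^+$.

*Step 5: large spikes.* Fix $\gamma\ge C$ and consider any minimizer. Put $B=\int_It^{-1}d\Pi$. By (B.10) and $K\le\log(4/3)$,

$$
B\le t_+N_2\le\tfrac43t_+N_1^2\le\tfrac23N_1\le\tfrac23(B+1/\omega).
$$

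So $\Pi(I)\le t_+B\le2t_+/\omega$. Both $\Pi$ and $\mu$ thus concentrate at $\widehat\omega$, where $\Pi=f^2\mu$. It follows that $|m|\to1$ as $\omega\to\infty$, uniformly over minimizers.

Since $\Phi_\infty(\pm1,0,0)>0$, (A.2) shows that their scales are eventually finite and bounded. The profile in Step 1, at scale $\gamma$, gives $\limsup V\le\Phi_0$. Uniqueness of the population minimizer now forces $(\tau,m)\to(\gamma,1)$. □
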